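# How Slim Can a Proxy Be? A Sharp Width Law for Dynamic Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic data selection repeatedly scores a large pool with a light proxy and trains on a small subset. It has been unclear how light the proxy may be and how often the subset must be refreshed. We answer both questions for data that are linearly separable with margin $\gamma$. Suppose that each subset has $m$ examples, the proxy has $k$ first-layer units, and the final model has $\ell$. Depth, scoring rule and training algorithm are unrestricted. Then the cost of reaching test error $m^{-r}$ jumps at exactly
$$r=\min\{k+1,\ \lceil \ell/2\rceil\}.$$
Below this value, a number of selections independent of margin and dimension suffices, and the proxy can be a sub-network of the model. Above it, $\Theta(\gamma^{-2/3})$ selections are necessary and sufficient, and selection by classification margin is optimal. When selections are few, a parameter sharing proxy of half the model's width therefore attains the best error exponent of any proxy. Each unit removed below the critical width multiplies the error by $m^{1+o(1)}$.

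## 1 Introduction

Most examples in a large training set teach a model little, so it is natural to train only on the informative ones. Finding them has its own cost, because every candidate must be scored. Wang et al. (2023) address this with DynaMS, which has three ingredients. Examples are chosen by their classification margin. The subset is refreshed during training. Scores come from a *parameter sharing proxy*, a thin slice of the model being trained. Their motivating question is how a model trained on subsets can generalize as well as one trained on all the data.

Two choices govern the cost of such a method. The first is the ***proxy width***. A narrower proxy is cheaper to evaluate, but may fail to tell a rare informative example from the many ordinary ones. The second is the ***number of selections***, since each one is a pass over the pool. Wang et al. set both empirically. Their analysis, like that of Sorscher et al. (2022) on which it builds, assumes Gaussian inputs and a linear scorer. It does not say what width buys, or whether frequent selection can make up for a narrow proxy.

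We show that a sharp threshold ties the two choices together. It already appears when a single linear unit classifies the data perfectly, so it is unrelated to approximation power. The lower bound allows unlimited computation, so it is also unrelated to the difficulty of optimization.

Our contributions are as follows.

- We prove that, with $o(\gamma^{-2/3})$ selections, no proxy of width $k$ achieves a worst-case error exponent above $k+1$, whatever the final model. Likewise, no model of width $\ell$ achieves an exponent above $\lceil\ell/2\rceil$, whatever the proxy.
- We attain both exponents simultaneously with a parameter sharing proxy and a number of selections independent of $\gamma$.
- We show that a form of dynamic margin selection reaches every fixed exponent with $O(\gamma^{-2/3})$ selections, which matches the lower bound.

The first item is the main new result. The other two adapt known ideas from boosting and from minimizing the maximal loss, which Section 3 credits.

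## 2 Methodology

We define the class of selection schemes, state the width law and its lower bound, and then give the two matching algorithms. Logarithms are natural, $c,C>0$ are absolute constants that may change between occurrences, and all functions are measurable.

### 2.1 Selection with a Proxy

A distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$ is *$\gamma$-separable* if there is a unit vector $w^*$ such that, almost surely, $\|x\|\le1$ and $y\langle w^*,x\rangle\ge\gamma$. The *pool* consists of $N$ independent examples $(x_i,y_i)$ from $\mathcal D$. The error of a classifier $f$ is $\Pr_{\mathcal D}[f(x)\ne y]$.

A network with $k$ first-layer units sees its input only through the orthogonal projection $P_Vx$ onto a subspace $V$ of dimension at most $k$. This is the only property of a narrow network that we use.

**Definition.** A *scheme* with subset size $m$, proxy width $k$ and model width $\ell$ makes $K$ selections. Selection $t$ proceeds as follows.

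1. Using its randomness and everything picked so far, the scheme chooses a subspace $V_t$ with $\dim V_t\le k$ and real-valued score functions $s_{t,1},\dots,s_{t,m}$.
2. For $j=1,\dots,m$, the $j$th pick is the index $i$ minimizing $s_{t,j}(i,P_{V_t}x_i,y_i)$ among those not yet picked in this selection. Ties go to the smaller index, and the pick is blank if no index remains.
3. The picked indices and examples are revealed in full.

Finally, the scheme outputs $f(x)=\varphi(P_{V_{K+1}}x)$, where $\dim V_{K+1}\le\ell$ and $\varphi$ is arbitrary. Width $\infty$ means no restriction.

Equal score functions give top-$m$ selection by margin, loss, entropy or any other function of the proxy and the label. Different score functions give class-balanced selection, as in DynaMS.

The definition also covers sampling. To draw from $p(i)\propto e^{-s(i)}$, subtract fresh independent Gumbel noise from $s(i)$ for each pair $(i,j)$. The global minimizers of the $m$ noisy scores are independent draws from $p$. The $j$th minimizer is among the first $j$ picks, so the scheme can identify it. Uniform sampling from a set recognized by the proxy works in the same way.

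Let $K^*(m,\varepsilon,\gamma;k,\ell)$ be the least $K$ with the following property. In every dimension, there is a pool size and a scheme that achieves error at most $\varepsilon$, with probability at least $2/3$, on every $\gamma$-separable distribution.

### 2.2 Dynamic Selection

**Theorem 1 (Width law).** *Let $k,\ell\in\{1,2,\dots,\infty\}$, let $\rho=\min\{k+1,\lceil\ell/2\rceil\}$, and let $r>0$ with $r\neq\rho$. There is $A=A(r,\rho)$ such that, for all $\gamma\in(0,1/2]$ and $m\ge\gamma^{-A}$, the number $K^*=K^*(m,m^{-r},\gamma;k,\ell)$ satisfies*
$$K^*\le 4^{r+1}\qquad\text{if } r<\rho,$$
$$\frac{c}{\rho}\,\gamma^{-2/3}\ \le\ K^*\ \le\ C\,r^{2/3}\gamma^{-2/3}\qquad\text{if } r>\rho .$$

Appendix E derives Theorem 1 from the three non-asymptotic results that follow. The central one is the lower bound.

**Theorem 2.** *Let $T=\lfloor(1200\gamma)^{-2/3}\rfloor$ and $\delta=c\gamma^{10}/(m\log m)$. In each case below there is a dimension $d=O(\gamma^{-2}\log(m/\gamma))$ in which the following holds. For every pool size and every scheme with $K\ge1$ selections, some $\gamma$-separable distribution forces the stated error with probability at least $2/5$.*

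*(a) If the proxy width is $k\ge1$, $m\ge169^k$ and $kK<T$, the error is at least $\delta^{k+1}$, whatever the model width.*

*(b) If the model width is $\ell\ge1$, $m\ge169^\ell$ and $\lceil\ell/2\rceil K<T$, the error is at least $\delta^{\lceil\ell/2\rceil}$, whatever the proxy width.*

The proof is in Appendix B. The subsets here may be vastly larger than the dimension, so the obstacle is not a shortage of examples relative to parameters.

**Why these exponents appear.** We build about $m$ linear constraints that encode a hidden path. Few selections cannot reach the end of the path, so the scheme cannot find a low-dimensional subspace containing even an approximate solution. By duality, in each subspace it does use, the projected constraints can be combined to hit certain prescribed targets. In dimension $k$, some $k$ constraints suffice for this.

An ordinary example is a noisy random mixture of $k$ constraints. Hence, for any prescribed target, about an $m^{-k}$ fraction of ordinary examples look like that target to the proxy. We place a rare cluster at one such target. It stays hidden among these look-alikes unless its mass is at least about $m^{-k}/m$.

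For a model of width $\ell$, we take $\ell$ constraints whose projections cancel and split them into two halves. One half gives a positive example and the other a negative example with the same projection. Such examples have mass about $m^{-\lceil\ell/2\rceil}$.

### 2.3 Parameter Sharing Proxy

To attain an integer exponent $q$, we grow a two-layer network that takes the majority vote of $2q-1$ linear units. A proxy consists of at most $q-1$ units that are already trained, and it selects examples that all of them misclassify. Algorithm 1 in Appendix A gives the procedure.

**Theorem 3.** *Let $q\ge1$ be an integer, let $\beta=(\gamma^{-2}\log(N+1)+2q+3)/m$, and suppose $4q\gamma^{-2}\le N<\beta^{-q}$. Algorithm 1 has proxy width $q-1$ and model width $2q-1$, and makes fewer than $4^q$ selections. With probability at least $4/5$, it classifies the whole pool correctly and has error at most*
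$$\frac{10\,q\log(N+1)}{\gamma^2N}.$$

The proof is in Appendix C.

### 2.4 Selection with Classification Margin

Beyond the threshold, one unit is enough to achieve the optimal order of selections. Algorithm 2 samples examples with probability decreasing exponentially in their signed margin under the current model. It fits a hard-margin support vector machine to the selected data and averages the fitted weights over time.

**Theorem 4.** *Let $N\ge m\ge300$, $R=\log N/\log m$ and $K=\lceil21(R/\gamma)^{2/3}\rceil$. Algorithm 2 has proxy width and model width one. With probability at least $1-16K/(\gamma^3\sqrt m)$, its output after $K$ selections separates the whole pool with margin at least $\gamma/8$.*

The proof is in Appendix D.

## 3 Related Work

**Selection Strategy.** Coleman et al. (2020) and Mindermann et al. (2022) select data with small auxiliary models. Wang et al. (2023) make the proxy share the model's parameters, and Yin and Rush (2024) study the cost of scoring empirically.

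On the theoretical side, Sorscher et al. (2022) analyze pruning with an imperfect linear probe. Kolossov et al. (2023) study selection with a surrogate model, and Cui and Lu (2026) derive asymptotics for iterated empirical risk minimization. For log-concave inputs, margin selection with a linear scorer is highly effective (Balcan and Long, 2013). We know of no earlier lower bound in terms of proxy width that covers all scoring rules.

**Training Schemes.** Training on filtered data and then voting is the idea of boosting (Schapire, 1990; Freund, 1995), which Balcan et al. (2012) use to learn in few communication rounds. Simon (2015) analyzes a vote of $2q-1$ classifiers through the $q$-wise intersections of their error sets. Algorithm 1 combines these ideas. What is new is that both of its widths are optimal.

For a linear model, Clarkson's (1995) reweighting method needs a number of rounds that grows with the dimension. Assadi et al. (2019) give $O(dr)$ passes with about $N^{1/r}$ memory, together with lower bounds in dimension two.

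The exponent $2/3$ is known from optimization. Carmon et al. (2021) minimize a maximum of convex losses to accuracy $\gamma$ using $\tilde O(\gamma^{-2/3})$ full passes and softmax sampling, and prove a matching oracle lower bound. Theorem 4 is a short, logarithm-free counterpart of their upper bound for polynomially large subsets. It uses the optimistic prediction of Rakhlin and Sridharan (2013). The same exponent governs the matrix-vector complexity of linear separation (Kornowski and Shamir, 2024; Karmarkar et al., 2026).

Those lower bounds concern finding one good weight vector, and do not apply to nonlinear outputs. Indeed, Theorem 3 shows that a nonlinear output can avoid the cost entirely. Our construction uses a chain in the style of Nemirovski (1994) and pointer chasing (Nisan and Wigderson, 1993). The mixtures of constraints and the masking argument, which produce the two thresholds, are to our knowledge new.

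## 4 Implications

In this section $\gamma$ is small and fixed, and $m\to\infty$.

**Matching the full data.** Training on a whole pool of size $N=m^R$ guarantees error $N^{-1+o(1)}$. If $R<\rho$, Theorem 3 matches this with a constant number of selections. If $R>\rho$, matching it takes $\Theta(\gamma^{-2/3})$ selections, by Theorems 2 and 4. With few passes, a proxy of width $k$ can thus exploit a pool of about $m^{k+1}$ examples and no more.

**The effect of proxy width.** For a model of width $\ell$, the exponent grows with $k$ until $k=\lceil\ell/2\rceil-1$ and then stops, as Table 1 shows. The optimum is attained by a proxy made of the model's own units. A separately trained proxy, however large, does not improve it.

Table 1: The best error exponent $\rho$ attainable with a number of selections independent of $\gamma$.

| | $\ell=1,2$ | $\ell=3,4$ | $\ell=5,6$ | $\ell=7,8$ | $\ell=\infty$ |
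|---|---|---|---|---|---|
| $k=1$ | 1 | 2 | 2 | 2 | 2 |
| $k=2$ | 1 | 2 | 3 | 3 | 3 |
| $k=3$ | 1 | 2 | 3 | 4 | 4 |
| $k=\infty$ | 1 | 2 | 3 | 4 | $\infty$ |

**The effect of model width.** Although one unit represents the target exactly, extra units reduce the number of selections from polynomial in $1/\gamma$ to constant. Theorem 2(b) also covers schemes that train a wide model and then distill it into a narrow one.

**Scope.** The results are worst-case statements over separable distributions. They do not predict the best slimming factor on image benchmarks. A scheme learns about the pool only through its picks, so methods that optimize jointly over all pool gradients are not covered.

The proxy width counts every projection on which a score depends. Scores that cache predictions of earlier models, such as forgetting counts (Toneva et al., 2019), therefore count as wide proxies. They can escape Theorem 2(a), but not Theorem 2(b).

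## 5 Conclusion

The number of selections needed to reach error $m^{-r}$ jumps from a constant to $\Theta(\gamma^{-2/3})$ at $r=\min\{k+1,\lceil\ell/2\rceil\}$. Two ingredients of DynaMS turn out to be optimal, each on one side of the jump. Parameter sharing attains the best exponent when selections are few, and margin selection attains the best order of selections beyond that exponent. The exact dependence of $K^*$ on $r$, and its value at the threshold itself, remain open.

# Appendix

## A Algorithm Procedure

Write $a_i=y_ix_i$.

**Algorithm 1: Selection with a parameter sharing proxy.** The input is an integer $q\ge1$.

1. For $j=1,\dots,2q-1$:
   - For each $I\subseteq\{1,\dots,j-1\}$ with $|I|\le q-1$, make one selection with the proxy $(w_h)_{h\in I}$. It draws $m$ independent uniform indices from
   $$E_I=\{i\in[N]:\langle w_h,a_i\rangle\le0\text{ for all }h\in I\},$$
   if this set is nonempty.
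   - Run the perceptron from zero on all examples drawn for this $j$, until each has positive margin. Call the result $w_j$.
2. Output the majority vote of the classifiers $\operatorname{sign}\langle w_j,x\rangle$.

**Algorithm 2: Averaged dynamic margin selection.** Set $\Delta=\gamma^{-1}\sqrt{2/K}$, $\eta=(\log m)/(4\Delta)$ and $w_0=\bar w_0=0$.

1. For $t=1,\dots,K$:
   - Draw $m$ independent indices from $p_t(i)\propto\exp(-\langle \bar w_{t-1}+\eta w_{t-1},a_i\rangle)$.
   - Let $w_t$ be the vector of least norm with $\langle w_t,a_i\rangle\ge1$ for all indices drawn so far.
   - If $\|w_t-w_{t-1}\|\le\Delta$, *accept* the step and set $\bar w_t=\bar w_{t-1}+\eta w_t$. Otherwise set $\bar w_t=\bar w_{t-1}$.
2. Output $\operatorname{sign}\langle\bar w_K,x\rangle$.

## B Proof for Theorem 2

Both parts use one construction. Put $(\kappa,b)=(k,k)$ for part (a) and $(\kappa,b)=(\ell,\lceil\ell/2\rceil)$ for part (b). In both cases $bK<T$ and $m\ge169^\kappa$. Set
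$$\tau=\frac1{100T},\qquad \nu=\frac{\tau}{4\sqrt T},\qquad n=1600\,mT^8,\qquad M=40\cdot13^\kappa\, T.$$
Then $M^2\le n$.

### B.1 The distribution

**A hidden path.** Consider layers $0,\dots,T$ of nodes. Layer $0$ has a single node $v_0$, layers $1,\dots,T-1$ have $n$ nodes each, and layer $T$ has $M$ nodes. Each node $v$ outside the last layer has a pointer $\pi(v)$, drawn independently and uniformly from the next layer. The *path* is defined by $v_{j+1}=\pi(v_j)$. Draw also an independent uniform sign $\sigma$.

**Embedding.** Give each layer its own block of $\lceil4\tau^{-2}\log n\rceil$ coordinates. In each block, fix unit vectors $u_v$, one per node, with $|\langle u_v,u_{v'}\rangle|\le\tau$ for $v\ne v'$. Such vectors exist by Hoeffding's inequality and a union bound, applied to normalized random sign vectors. Add two more coordinates with unit vectors $e$ and $e'$. The dimension is $d=O(T^3\log(mT))$, and the embedding does not depend on $\pi$ or $\sigma$.

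**Constraints.** The list $G$ contains one *link* for each node $v$ outside the last layer:
$$g_v=u_{\pi(v)}-u_v+2\tau e .$$
It also contains the following fixed vectors, where $o$ ranges over the last layer and $\{o,o'\}$ over its pairs of distinct nodes:
$$u_{v_0}-e,\qquad e+e',\qquad e-e',\qquad e+u_o,\qquad \tfrac54e-u_o-u_{o'}.$$
All entries have norm at most $2$, and $|G|\le(T-1)n+M^2\le Tn$. The position of $g_v$ in the list depends only on $v$.

**Examples.** Let $\xi$ and $\xi'$ be uniform on the centered balls of radius $\nu$ and $(1-1/d)\nu$ respectively. A *common* vector is
$$a=\tau e+\sum_{j=1}^b\lambda_jg^{(j)}+\xi .$$
Here $g^{(1)},\dots,g^{(b)}$ occupy uniformly random positions of $G$, and $\lambda$ is uniform on $\Lambda=\{\lambda\in\mathbb R_{\ge0}^b:\sum_j\lambda_j\le1\}$. A *rare* vector is
$$a=\sigma\tau e'+\xi'.$$

To draw from $\mathcal D_{\pi,\sigma}$, take a rare vector with probability $\alpha$ and a common vector otherwise. Then draw a uniform sign $y$ and output $(x,y)=(ya/3,y)$. All these choices are independent. We fix $\alpha\le1/2$ later.

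**Lemma 1.** *Every $\mathcal D_{\pi,\sigma}$ is $\gamma$-separable.*

*Proof.* Let $w=e+\sigma e'+\sum_{j=0}^Tu_{v_j}$, so that $\|w\|=\sqrt{T+3}\le2\sqrt T$. We have $\langle w,u_v\rangle=1$ on the path and $|\langle w,u_v\rangle|\le\tau$ off it. Checking each kind of entry gives $\langle w,g\rangle\ge0$ for all $g\in G$.

Both kinds of vector therefore satisfy $\langle w,a\rangle\ge\tau-2\sqrt T\nu=\tau/2$. They also satisfy $\|a\|\le3$. The margin is at least $\tau/(12\sqrt T)=1/(1200T^{3/2})\ge\gamma$. ∎

From now on, probabilities include the choice of $(\pi,\sigma)$. By averaging, it suffices to prove the error bounds in this sense.

### B.2 Masking

An inequality between laws means that it holds on every measurable set. Define
$$\chi=\frac14\left(\frac{\nu}{4d|G|}\right)^b .$$

**Lemma 2.** *Let $a^*=\tau e+\sum_{j=1}^b\lambda_j^*g_j^*$ with $\lambda^*\in\Lambda$ and $g_j^*\in G$. A common vector $a$ satisfies $\operatorname{Law}(a)\ge\chi\operatorname{Law}(a^*+\xi')$.*

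*Proof.* Put $s=\nu/(4d)$. With probability at least $(s/|G|)^b$, we have $g^{(j)}=g_j^*$ for all $j$ and $\lambda\in(1-s)\lambda^*+s\Lambda$. In that case $\|\lambda-\lambda^*\|_1\le2s$.

Conditionally on any such choice, $a$ is uniform on a ball of radius $\nu$ whose center is within $4s=\nu/d$ of $a^*$. This ball contains the ball of radius $(1-1/d)\nu$ about $a^*$. The ratio of the volumes is $(1-1/d)^d\ge1/4$. ∎

Call a subspace $V$ *blind* if $P_Vp\in\operatorname{conv}(P_VG\cup\{0\})$ for each of the three targets
$$p=\tau(e'-e),\qquad p=\tau(-e'-e),\qquad p=-2\tau e .$$

**Lemma 3.** *Let $V$ be blind, with $\dim V\le\kappa$.*

*(a) If $\kappa\le b$, the law of $(P_Vx,y)$ for a common example is at least $\chi$ times its law for a rare example.*

*(b) If $\kappa\le2b$, every classifier $\varphi(P_Vx)$ errs on a common example with probability at least $\chi/2$.*

*Proof.* For a target $p$, minimize $\sum_g\lambda_g$ subject to $\lambda\ge0$ and $\sum_g\lambda_gP_Vg=P_Vp$. The optimal value is at most $1$ by blindness. There are at most $\kappa$ independent equations, so a basic optimal solution has at most $\kappa$ nonzero weights. We pad with zero weights where needed.

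(a) Take $p=\tau(\sigma e'-e)$. This gives a vector $a^*$ as in Lemma 2 with $P_Va^*=P_V(\sigma\tau e')$. Project the inequality of Lemma 2 onto $V$, and use that $y$ is independent of $a$.

(b) Take $p=-2\tau e$ and split the terms into two groups of $b$. Adding $\tau e$ to each group gives vectors $a_1^*,a_2^*$ as in Lemma 2 with $P_Va_2^*=-P_Va_1^*$.

Let $Q$ be the law of $P_V(a_1^*+\xi')/3$. Given $y=1$, the law of $P_Vx$ is at least $\chi Q$, by Lemma 2 for $a_1^*$. Given $y=-1$, the same holds by Lemma 2 for $a_2^*$ and the symmetry of $\xi'$. The error is therefore at least $\frac\chi2\big(Q(\varphi=-1)+Q(\varphi=1)\big)=\chi/2$. ∎

### B.3 A subspace that is not blind must predict the end of the path

**Lemma 4.** *For each subspace $V$ with $\dim V\le\kappa$ there is a set $L(V)$ of at most $13^\kappa$ last-layer nodes, defined without reference to $\pi$ or $\sigma$, such that $V$ is blind whenever $v_T\notin L(V)$.*

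*Proof.* Put a last-layer node $o$ in $L(V)$ if some $z\in V$ satisfies $\langle z,u_o\rangle\in[0.9,3]$ and $\langle z,u_{o'}\rangle\in[-3,0.4]$ for all other last-layer nodes $o'$.

Choose one such $z$ for each $o\in L(V)$ and map it to $(\langle z,u_{o'}\rangle)_{o'}\in\mathbb R^M$. The images lie in a subspace of dimension at most $\kappa$. In the maximum norm they have length at most $3$ and pairwise distances at least $1/2$. Comparing volumes of balls of radius $1/4$ and $13/4$ in that subspace gives $|L(V)|\le13^\kappa$.

Suppose that $V$ is not blind. By separation, there are a target $p$ and a vector $z\in V$ such that $\langle z,g\rangle>\langle z,p\rangle$ for all $g\in G\cup\{0\}$. With $\zeta=-\langle z,p\rangle$, this says
$$\zeta>0\qquad\text{and}\qquad\langle z,g\rangle>-\zeta\quad\text{for all }g\in G .$$

The entries $e\pm e'$ give $|\langle z,e'\rangle|<\langle z,e\rangle+\zeta$. For each of the three targets it follows that $\zeta\le\tau(2\langle z,e\rangle+\zeta)$. Hence $\langle z,e\rangle>0$. Rescale so that $\langle z,e\rangle=1$. Then $\zeta\le3\tau\le0.03$.

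The entry $u_{v_0}-e$ and the $T$ links on the path give
$$\langle z,u_{v_T}\rangle>1-\zeta-T(2\tau+\zeta)\ge0.92 .$$
For $o\ne v_T$, the entries $e+u_o$ and $\frac54e-u_o-u_{v_T}$ give $-1.03<\langle z,u_o\rangle<0.36$. The latter entry also gives $\langle z,u_{v_T}\rangle<2.31$. Thus $v_T\in L(V)$. ∎

### B.4 Few selections cannot predict the end of the path

We compare the real run with runs in which some pool indices are deleted. These runs use the same internal randomness, and the remaining examples keep their indices. If deletion produces a history on which the scheme is undefined, extend the scheme arbitrarily within its width limits.

**Lemma 5.** *Suppose that no index in $J$ is picked before selection $t$. Then the run with $J$ deleted has the same first $t-1$ selections, and hence the same $V_t$ and the same scores in selection $t$ (or the same output, if $t=K+1$). Every index outside $J$ that is picked in selection $t$ of the real run is also picked in selection $t$ of the run with $J$ deleted.*

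*Proof.* Deleting indices that are not minimizers does not change a minimizer. This proves the first claim.

For the second, let $U_j$ and $U_j'$ be the sets of available indices after $j$ picks of selection $t$, in the real and the modified run. We show by induction that $U_j'\subseteq U_j$. This is clear for $j=0$. If the real $j$th pick lies in $U'_{j-1}$, it is also the minimizer there, so both runs remove it. Otherwise $U'_{j-1}\subseteq U_j$ already.

An index outside $J$ that is picked in the real run is therefore in $U_0'$ but not in $U_m'$. ∎

**Lemma 6.** *With probability at least $19/20$, every one of $V_1,\dots,V_{K+1}$ that has dimension at most $\kappa$ is blind.*

*Proof.* Condition on $\sigma$, on the scheme's randomness, and on the types, list positions, weights, noises and labels of all pool examples. Only $\pi$ remains random.

Say that an example *contains* node $v$ if it is common and one of its $b$ list positions is that of $g_v$. An example depends on $\pi$ only through the pointers of the nodes it contains. Let $h_t$ be the largest $j$ such that $v_j$ is contained in an example picked in the first $t$ selections. Set $h_t=-1$ if there is none.

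*Step 1: each selection advances at most $b$ layers.* For $0\le i<j\le T-1$ and $t\le K$, let $B_{t,i,j}$ be the event that both of the following hold:

- No example containing $v_i$ is picked before selection $t$.
- Selection $t$ picks an example that contains $v_j$ but not $v_i$.

Suppose $h_t>h_{t-1}+b$. Then selection $t$ picks an example containing $v_{h_t}$. It contains at most $b-1$ other nodes, so it misses some $v_i$ with $h_{t-1}<i\le h_{t-1}+b$. Hence $B_{t,i,h_t}$ occurs.

To bound $\Pr[B_{t,i,j}]$, first reveal the pointers out of layers below $i$, which determines $v_i$. Then reveal all remaining pointers except $\pi(v_i)$. The node $v_{i+1}$ is still uniform in its layer.

The run in which all examples containing $v_i$ are deleted is now determined. Let $S$ be the set of layer-$j$ nodes contained in the picks of its $t$th selection. Then $|S|\le bm$, and by Lemma 5 the event $B_{t,i,j}$ implies $v_j\in S$.

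Let $\mu$ be the conditional law of $v_j$. It is the law of the node reached by following pointers from a uniform node of layer $i+1$. The quantity $\mathbb E\sum_v\mu(v)^2$ is the probability that two such walks, with independent starts, coincide in layer $j$. They start together with probability $1/n$. While apart, they merge with probability $1/n$ at each step. So this probability is at most $T/n$.

By the Cauchy–Schwarz and Jensen inequalities,
$$\Pr[B_{t,i,j}]\le\mathbb E\,\mu(S)\le\sqrt{bm\cdot\mathbb E\sum_v\mu(v)^2}\le\sqrt{\frac{bmT}{n}}\le\frac1{40T^3}.$$
There are fewer than $T^3$ triples $(t,i,j)$. With probability at least $39/40$, we therefore have $h_K\le bK-1<T-1$.

*Step 2: the last pointer is unpredictable.* Let $V_t'$ be the subspaces of the run in which all examples containing $v_{T-1}$ are deleted. Given all pointers except $\pi(v_{T-1})$, these subspaces are determined, while $v_T$ is uniform on $M$ nodes.

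The probability that $v_T\in L(V_t')$ for some $t$ with $\dim V_t'\le\kappa$ is thus at most $(K+1)13^\kappa/M\le1/40$. If $h_K<T-1$, then $V_t=V'_t$ for all $t$, by Lemma 5. Lemma 4 completes the proof. ∎

### B.5 Completing the proof

We have $d\le CT^4\log m$, $|G|\le1600\,mT^9$ and $K<T\le\gamma^{-2/3}$. If the constant in $\delta$ is small enough, then
$$\frac\chi2\ge\delta^{b}\qquad\text{and}\qquad\frac{\chi}{80\,mK^2}\ge\delta^{b+1}.\tag{1}$$

**Part (b).** Take $\alpha=0$. By Lemma 6, $V_{K+1}$ is blind with probability at least $19/20$. Lemma 3(b) and (1) then give error at least $\delta^{\lceil\ell/2\rceil}$.

**Part (a).** Take $\alpha=\chi/(40mK^2)$. We first show that a rare example is unlikely to be picked. Fix $\pi$, $\sigma$ and the scheme's randomness, so that the pool examples are independent with law $\mathcal D=\mathcal D_{\pi,\sigma}$.

For an index $i$, let $V_t^{-i}$ be the $t$th subspace of the run with $i$ deleted. Let $A_{i,t}$ be the set of values $(x,y)$ for which example $i$ would be picked if it were restored for selection $t$ of that run. Both objects are independent of example $i$. Membership in $A_{i,t}$ depends on $(x,y)$ only through $(P_{V_t^{-i}}x,y)$. Lemma 5 gives two facts:

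- If $i$ is first picked in selection $t$, then $V_t=V_t^{-i}$ and $(x_i,y_i)\in A_{i,t}$.
- If $(x_i,y_i)\in A_{i,t}$, then $i$ is picked in selection $t$ or earlier.

Write $\mathcal D_{\rm rare}$ and $\mathcal D_{\rm com}$ for the two components of $\mathcal D$. Lemma 3(a) and the inequality $\mathcal D_{\rm com}\le2\mathcal D$ give
$$
\begin{aligned}
\Pr[i\text{ is rare and first picked at }t,\ V_t\text{ is blind}]
&\le\alpha\,\mathbb E\big[\mathbf 1\{V_t^{-i}\text{ is blind}\}\,\mathcal D_{\rm rare}(A_{i,t})\big]\\
&\le\frac{2\alpha}{\chi}\,\mathbb E\,\mathcal D(A_{i,t})\\
&\le\frac{2\alpha}{\chi}\Pr[i\text{ is ever picked}].
\end{aligned}
$$
At most $mK$ indices are ever picked. Summing over $i$ and $t\le K$ gives at most $2\alpha mK^2/\chi=1/20$. Removing the conditioning and applying Lemma 6, we find that no rare example is picked with probability at least $9/10$.

On that event, the output equals the output $f^\circ$ of the run with all rare examples deleted. Common examples do not depend on $\sigma$, so $f^\circ$ is independent of $\sigma$.

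Changing the sign of $\sigma$ transforms the law of a rare example by $(x,y)\mapsto(x,-y)$. The errors of $f^\circ$ on the two possible rare laws therefore sum to one. So, with probability at least $1/2$, its error on the actual rare law is at least $1/2$.

With probability at least $1/2-1/10=2/5$, the real output thus has error at least $\alpha/2$. By (1), this is at least $\delta^{k+1}$. ∎

## C Proof for Theorem 3

The widths are as claimed, and the number of selections is at most $\sum_{j=1}^{2q-1}2^{j-1}<4^q$.

Fix the pool. On $\gamma$-separable data the perceptron makes at most $\gamma^{-2}$ updates (Novikoff, 1962). Each $w_j$ therefore lies in the set $W$ of sums of at most $\gamma^{-2}$ vectors $a_i$, with repetition allowed. We have $|W|\le(N+1)^{\gamma^{-2}}$.

Consider the selection for a pair $(j,I)$ and condition on the past, which determines $E_I$. A vector with nonpositive margin on more than a $\beta$ fraction of $E_I$ has positive margin on all $m$ draws with probability at most $e^{-\beta m}$. A union bound over $W$ and over all selections has total at most $4^qe^{-2q-3}<1/10$.

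Outside this failure event, $|E_{I\cup\{j\}}|\le\beta|E_I|$ for every pair $(j,I)$ used by the algorithm. Adding the elements of a set $I$ in increasing order gives $|E_I|\le\beta^qN<1$ whenever $|I|=q$. Each pool example is thus classified correctly by at least $q$ of the $2q-1$ units, so the vote is correct on the whole pool.

For the test error we use the compression argument of Littlestone and Warmuth (1986). The output is determined by a sequence of $(2q-1)\lfloor\gamma^{-2}\rfloor$ entries, each a pool index or a blank. For a fixed sequence, the resulting classifier is independent of at least $N/2$ pool examples. Hence the probability that some such classifier is correct on the pool and has error above $\varepsilon$ is at most
$$(N+1)^{2q\gamma^{-2}}e^{-\varepsilon N/2}.$$
For $\varepsilon=10q\log(N+1)/(\gamma^2N)$ this is below $1/10$. ∎

## D Proof for Theorem 4

We use a version of the classical leave-one-out bound for support vector machines (see Vapnik and Chapelle, 2000).

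**Lemma 7.** *Let $B_t=\{i:\langle w_t,a_i\rangle<1/2\}$. Conditionally on the pool and the earlier selections, $\mathbb E\,p_t(B_t)\le2/(\gamma^2m)$.*

*Proof.* Draw $m+1$ indices from $p_t$. Let $w$ be the least-norm solution of their constraints together with all earlier ones. The optimality conditions give one multiplier $\lambda_l\ge0$ per constraint, with $w=\sum_l\lambda_la_l$ and $\lambda_l(\langle w,a_l\rangle-1)=0$. In particular, $\sum_l\lambda_l=\|w\|^2\le\gamma^{-2}$.

Let $w'$ be the solution when the new constraint $j$ is omitted, and put $h=1-\langle w',a_j\rangle$. Since $w$ is feasible for the smaller problem, $\langle w',w-w'\rangle\ge0$. Therefore
$$\|w-w'\|^2\le\langle w,w-w'\rangle=\sum_l\lambda_l(1-\langle w',a_l\rangle)\le\lambda_jh .$$
We also have $h\le\langle w-w',a_j\rangle\le\|w-w'\|$. So $h>1/2$ implies $\lambda_j>1/2$, which can hold for at most $2\gamma^{-2}$ of the $m+1$ draws. Exchangeability of the draws gives the claim. ∎

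Each $w_t$ is feasible for the problem defining $w_{t-1}$, so $\|w_t\|^2\ge\|w_{t-1}\|^2+\|w_t-w_{t-1}\|^2$. It follows that $\sum_t\|w_t-w_{t-1}\|^2\le\gamma^{-2}$. By the choice of $\Delta$, the number $K'$ of accepted steps is at least $K/2$.

By Lemma 7 and Markov's inequality, with probability at least $1-16K/(\gamma^3\sqrt m)$ we have $p_t(B_t)\le\gamma/(8\sqrt m)$ for all $t$. Assume this event.

Let $Z(w)=\sum_ie^{-\langle w,a_i\rangle}$. For an accepted step $t$, let $p_t'(i)=e^{-\langle\bar w_t,a_i\rangle}/Z(\bar w_t)$. The vectors defining $p'_t$ and $p_t$ differ by $\eta(w_t-w_{t-1})$, whose norm is at most $(\log m)/4$. Thus $p_t'\le\sqrt m\,p_t$, and $p'_t(B_t)\le\gamma/8$.

Since $m\ge300$, we have $\eta\ge\gamma$. Hence
$$\frac{Z(\bar w_{t-1})}{Z(\bar w_t)}=\sum_ip'_t(i)\,e^{\eta\langle w_t,a_i\rangle}\ge\Big(1-\frac\gamma8\Big)e^{\eta/2}\ge e^{\eta/4}.$$
Multiplying over the accepted steps gives $Z(\bar w_K)\le Ne^{-\eta K'/4}$.

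The choice of $K$ gives $\eta K=K^{3/2}\gamma\log m/(4\sqrt2)\ge16\log N$. For every $i$, therefore,
$$\langle\bar w_K,a_i\rangle\ge\frac{\eta K'}4-\log N\ge\frac{\eta K'}8 .$$
Finally, $\|\bar w_K\|\le\eta K'/\gamma$, so the margin is at least $\gamma/8$. ∎

## E Proof for Theorem 1

Since $m\ge\gamma^{-A}\ge2^A$, taking $A$ large makes any fixed positive power of $m$ dominate any fixed product of constants and powers of $1/\gamma$ and $\log m$. We use this in each case.

**The case $r<\rho$.** Put $q=\lfloor r\rfloor+1$. Then $q\le\rho$, so $q-1\le k$ and $2q-1\le\ell$. Take $N=\lceil m^{(r+q)/2}\rceil$. For large $A$, the hypotheses of Theorem 3 hold and its error bound is at most $m^{-r}$. Hence $K^*\le4^q\le4^{r+1}$.

**The upper bound for $r>\rho$.** Apply Theorem 4 with $N=\lceil m^{r+1}\rceil$. Since $r>1$, it uses at most $C(r/\gamma)^{2/3}$ selections. For large $A$ it fails with probability at most $1/10$.

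We then use the margin bound of Bartlett and Shawe-Taylor (1999). For inputs in the unit ball, with probability at least $9/10$, every linear classifier with margin at least $\gamma/8$ on $N\ge2$ independent examples has error at most $C\log^2N/(\gamma^2N)$. For large $A$ this is at most $m^{-r}$.

**The lower bound for $r>\rho$.** Apply Theorem 2(a) if $\rho=k+1$, and Theorem 2(b) otherwise. For large $A$ we have $m\ge169^{2\rho}$ and $\delta^\rho>m^{-r}$. Every scheme with $1\le K<T/\rho$ therefore fails on some distribution with probability at least $2/5>1/3$.

A scheme with $K=0$ fails on one of two separable distributions that have the same inputs and opposite labels. Thus
$$K^*\ge\max\{1,T/\rho\}\ge \frac{c}{\rho}\,\gamma^{-2/3}.\qquad∎$$
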